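# Backward explanations are PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-HXP (B-HXP) explains a history of a Reinforcement Learning agent by alternately selecting an important action and redefining the predicate under study. Saulières, Cooper and Dupin de Saint-Cyr introduced the method and gave a #P lower bound, together with an $\mathrm{FP}^{\#\mathrm P}$ upper bound for the variant that keeps one locally-minimal explanation per round. We show that their original algorithm is PSPACE-complete at every fixed positive threshold. At thresholds below 1, this holds in deterministic environments, and each redefinition adds one level of the counting hierarchy. For the locally-minimal variant, we show that the actions selected in a single run can encode any $\mathrm{FP}^{\#\mathrm P}$ computation, even when the solver chooses the threshold. If the threshold may move slightly between rounds, however, this variant can be computed in randomised polynomial time.

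## 1 Introduction

An agent trained by Reinforcement Learning (RL) usually follows a policy that its users cannot read. One way to account for its behaviour is to take a recorded history and point out the few actions that mattered. History eXplanation via Predicates (HXP) [2] does so by scoring each action according to its effect on the probability of a given predicate.

These scores are expensive at long horizons. Backward-HXP (B-HXP) [1] therefore works through the history from its end, in windows of constant length. In each round it selects the best action of the window. It then replaces the predicate by a sub-goal built from Probabilistic Abductive eXplanations (PAXp's) [3] at a threshold $\delta$. Algorithm 1 of [1] takes the disjunction of all PAXp's; we call this a *full run*. As that disjunction can be exponentially long, the authors also consider keeping one locally-minimal PAXp; we call this a *local run*.

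The main result of [1] (Proposition 2) is that B-HXP is #P-hard and in $\mathrm{FP}^{\#\mathrm P}$. Its upper bound concerns local runs. Its lower bound comes from a Turing reduction, with varying $\delta$, to recognising a locally-minimal PAXp of an auxiliary classifier. Local runs are also shown to be fixed-parameter tractable in the size of a state. We strengthen these results as follows.

- **Full runs.** Deciding whether an action is selected is PSPACE-complete at every fixed $\delta\in(0,1]$ (Proposition 1). For $\delta<1$, evaluating the $r$th predicate is $\mathrm{NP}^{\mathrm C_r\mathrm P}$-complete, where $\mathrm C_r\mathrm P$ is the $r$th level of the counting hierarchy (Proposition 2).
- **Local runs.** The same question about actions is $\mathrm P^{\#\mathrm P}$-complete under many-one reductions. One instance is hard for a whole interval of thresholds and for every choice of explanations (Proposition 3). If each round may use its own threshold in $[\delta,\delta+\varepsilon]$, randomised polynomial time suffices (Proposition 4).
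- **Dependence on the state size.** With $n$ Boolean features, even full runs can be computed in time $2^n$ times a polynomial. For full runs the base 2 is optimal under the Strong Exponential Time Hypothesis (Proposition 5).

Section 2 fixes the definitions, and Section 3 contains the results and their proofs. We compare with earlier work in Section 4 and conclude in Section 5.

## 2 HXP and Backward HXP

A state assigns values to $n$ features. Each feature has an explicitly listed domain of at least two values, and the state space $\mathbb F$ is the product of these domains. The actions are also listed explicitly.

The analysis in [1] requires that the deterministic policy $\pi$ and the transition function $p$ can be evaluated efficiently. We represent both by Boolean circuits. On input $(s,a)$, the circuit for $p$ lists at most $b$ successors with their rational probabilities. The environment is deterministic if $b=1$.

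An *instance* also contains a propositional predicate $d$ and a history $(s_0,a_0,\dots,a_{k-1},s_k)$. The history follows $\pi$, has positive probability, and ends in a state satisfying $d$. We write $N$ for the size of the input, including any numerical parameters. The window length $l\ge2$ is an arbitrary constant. Predicates are identified with 0/1-valued functions, and $[\cdot]$ denotes a truth value.

**Definition 1 (utility and importance [1, 2]).** The utility $u_d(x)$ is the probability that $d$ holds after $l$ steps of $\pi$ from $x$. With $Q_d(s,a)=\sum_{s'}p(s'\mid s,a)\,u_d(s')$, the importance of $a$ in $s$ is
$$\mathit{imp}_d(s,a)=Q_d(s,a)-\operatorname*{avg}_{a'\ne a}Q_d(s,a').$$

**Definition 2 (PAXp [3]).** Let $\kappa$ be a Boolean classifier with $\kappa(s)=1$. The *precision* $\mathrm{prec}(X)$ of a feature set $X$ is the probability that $\kappa(x)=1$, for $x$ uniform among the states that agree with $s$ on $X$. At threshold $\delta$, the set $X$ is

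- a *weak PAXp* if $\mathrm{prec}(X)\ge\delta$;
- a *PAXp* if it is a subset-minimal weak PAXp;
- a *locally-minimal PAXp* if it is a weak PAXp and no $X\setminus\{f\}$ with $f\in X$ is one.

The *term* of $X$ is the predicate $[x_X=s_X]$.

**Definition 3 (runs of B-HXP [1]).** Put $j_0=k$ and $d_0=d$. Round $t\ge1$ takes place if $j_{t-1}>l$ and no earlier round selected a state of utility 0. It has two steps.

1. Select the time $j_t\in\{j_{t-1}-l,\dots,j_{t-1}-1\}$ maximising $\mathit{imp}_{d_{t-1}}(s_j,a_j)$, taking the earliest in case of a tie.
2. Explain the classifier $\kappa_t(x)=[u_{d_{t-1}}(x)\ge u_{d_{t-1}}(s_{j_t})]$ at $s_{j_t}$. In a *full run*, $d_t$ is the disjunction of the terms of all PAXp's. In a *local run*, it is the term of any one locally-minimal PAXp.

The windows are those used in Tables 1–3 of [1]. All rounds use the same threshold $\delta$, unless we explicitly allow thresholds $\delta_1,\delta_2,\dots$. The *selection problem* asks whether a given time is among the $j_t$. None of our lower bounds depends on the tie-breaking rule.

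**Example 1.** Take three Boolean features and $s=000$. Let $\kappa$ reject exactly the states containing a single 1. Sets of size 3, 2, 1 and 0 have precision $1$, $1/2$, $1/2$ and $5/8$. At $\delta=0.6$ the only PAXp is $\emptyset$, so a full run continues with the predicate *true*. The set of all features is also locally minimal, so a local run may continue with a predicate that only $s$ satisfies.

Every weak PAXp contains a PAXp. Hence, in a full run,
$$d_t(x)=1\iff x\text{ agrees with }s_{j_t}\text{ on some weak PAXp of }\kappa_t. \tag{1}$$

## 3 The complexity of B-HXP

### 3.1 Controlling the rounds

A lower bound must use one fixed environment for all rounds, and must show its answer in the selected actions. The following construction does both.

Let $D=\{0,\dots,q-1\}$, and write $\mathbf 0$ and $\mathbf 1$ for constant vectors. A *pipeline* of depth $r$ consists of disjoint feature sets $V_0=\{o\},V_1,\dots,V_r$, called *registers*, and, for $1\le t\le r$:

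- circuits $G_t^0,G_t^1:D^{V_t}\to D^{V_{t-1}}$ with $G_t^0(\mathbf 0)=\mathbf 0$;
- two points $v_t,z_t\in D^{V_t}$, called *probes*.

When $G_t^0=G_t^1$ we write $G_t$.

We turn a pipeline into an instance. A state consists of the registers and a clock. The clock is a constant number of features with domain $D$, read as an integer modulo $l$. There are three actions, and $\pi$ always chooses the action *go*.

- *Go* advances the clock by 1 modulo $l$. If the clock was 0, it also draws a fair bit $\sigma$, simultaneously writes $G_t^\sigma(x_{V_t})$ into $V_{t-1}$ for all $t$, and writes $\mathbf 0$ into $V_r$.
- At clock 1, both other actions lead to the state with clock 0, $o=0$ and registers $v_1,\dots,v_r$.
- At clock 0, one of the other actions leads to the state with clock 0, $o=0$ and registers $z_1,\dots,z_r$.
- In all remaining cases, an action behaves like *go*.

The history has length $k=rl+1$. Its state $s_j$ has clock $j\bmod l$ and all registers zero. The predicate is $d=[o=0]$. Note that $b\le2$, and that $b=1$ if $G_t^0=G_t^1$ for all $t$.

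**Lemma 1.** *Consider a full or local run on this instance, with arbitrary thresholds. Rounds $1,\dots,r$ take place, and the following hold for $t\le r$.*

*(a) The classifier $\kappa_t$ and the predicate $d_t$ depend only on $V_t$, and $d_t(\mathbf 0)=1$. On $D^{V_t}$ we have $\kappa_t(x)=[u_t(x)\ge u_t(\mathbf 0)]$, where*
$$u_t(x)=\tfrac12\,d_{t-1}(G_t^0(x))+\tfrac12\,d_{t-1}(G_t^1(x)).$$
*In particular, $\kappa_t=d_{t-1}\circ G_t$ when $G_t^0=G_t^1$.*

*(b) Suppose $u_t(z_t)=0$. If $u_t(v_t)=0$, then $j_t\equiv1\pmod l$. If $u_t(v_t)\ge u_t(\mathbf 0)$, then $j_t\equiv0\pmod l$. In both cases there is no tie.*

*(c) If $j_t\equiv1$ for all $t<r$, then there are exactly $r$ rounds, and time $l$ is selected if and only if $j_r\equiv0$.*

*Proof.* We use induction on $t$. Any $l$ consecutive steps of $\pi$ update the registers exactly once. Since $d_{t-1}$ depends only on $V_{t-1}$, the utility of a state $x$ is $u_t(x_{V_t})$. Every state of the history thus has utility $u:=u_t(\mathbf 0)\ge1/2$. Moreover $j_{t-1}\ge k-(t-1)l>l$, so the run does not stop early.

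Deleting a feature outside $V_t$ from a set leaves its precision unchanged. Hence no PAXp or locally-minimal PAXp contains such a feature. All terms hold at $\mathbf 0$, and there is at least one because the set of all features has precision 1. This proves (a).

The window contains one time of each residue modulo $l$. The importance is $u-u_t(v_t)$ at residue 1, and 0 at residues other than 0 and 1. At residue 0, *go* leaves the registers at zero with probability at least $1/2$, so its value $Q$ lies in $[u/2,(u+1)/2]$. The two alternatives have values $Q$ and $u_t(z_t)=0$, so the importance is $Q/2$. Since $0<Q/2\le(u+1)/4<u$, part (b) follows.

In (c), each of the first $r-1$ rounds moves back exactly $l$ steps. The last window is therefore $\{1,\dots,l\}$. ∎

**Reading a predicate.** Suppose a Boolean pipeline of depth $R$ satisfies $u_t(\mathbf 1)=d_t(\mathbf 1)=0$ for $1\le t\le R$, and let $x^*\in\{0,1\}^{V_R}$. Append a two-bit register whose map sends $00$ to $\mathbf 0$, sends $01$ to $x^*$, and sends the other two points to $\mathbf 1$. Let every probe be $\mathbf 1$, except $v_{R+1}=01$. Lemma 1 gives
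$$\text{time } l\text{ is selected}\iff d_R(x^*)=1. \tag{2}$$

### 3.2 Full runs

Although the predicates of a full run can be exponentially long, they need not be stored.

**Lemma 2.** *The selected times of a full run can be computed in polynomial space. If $\delta=1$ and $b=1$, they can be computed in $\mathrm{FP}^{\mathrm{NP}}$.*

*Proof.* Store the times selected so far, and evaluate $d_t(x)$ recursively by (1). Enumerate the sets on which $x$ agrees with $s_{j_t}$, and for each one count the accepted completions. Evaluating $\kappa_t$ requires at most $2b^l$ evaluations of $d_{t-1}$ and arithmetic on rationals of polynomial length. The recursion has depth at most $k$, and each level uses polynomial space. The next time $j_{t+1}$ is found with polynomially many evaluations of $d_t$.

Now let $\delta=1$ and $b=1$, and let $T$ be the map given by $l$ steps of $\pi$. If round $t+1$ takes place, all states selected so far had utility 1, so $\kappa_i=d_{i-1}\circ T$ for $i\le t$. Thus $d_t(x)=0$ if and only if some $x'$ agrees with $s_{j_t}$ wherever $x$ does and has $d_{t-1}(T(x'))=0$. Given $j_1,\dots,j_t$, a chain of $t$ such states is an NP certificate for $d_t(x)=0$. ∎

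Equation (1) makes a choice and then takes an average. We show that it can simulate one turn of a game against chance.

A *game* of length $R$ has configurations $c\in\{0,1\}^\nu$, a start $c^*$, and circuits $\mathrm{step}_t(c,y,w)$ for $1\le t\le R$. Each circuit returns a new configuration from a move $y\in\{0,1\}^\nu$ and a uniform random string $w\in\{0,1\}^\nu$. Shorter strings are padded with ignored bits. There are also Boolean functions $\mathrm{win}_0,\dots,\mathrm{win}_R$ on configurations, of which only $\mathrm{win}_0$ is supplied as a circuit. Put
$$\mathrm{val}_t(c)=\max_y\ \Pr_w\big[\mathrm{win}_{t-1}(\mathrm{step}_t(c,y,w))=1\big].$$
For $0\le\alpha<\beta\le1$, the game has *gap* $(\alpha,\beta)$ if $\mathrm{val}_t(c)\ge\beta$ whenever $\mathrm{win}_t(c)=1$, and $\mathrm{val}_t(c)\le\alpha$ otherwise.

**Lemma 3.** *Given a game with gap $(\alpha,\beta)$ and $\eta>0$, one can build a deterministic Boolean pipeline of depth $R$ and circuits $E_t$ with the following property. In every full run whose thresholds lie in $(\alpha+\eta,\beta-\eta]$,*
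$$d_t(E_t(c))=\mathrm{win}_t(c)\quad\text{and}\quad u_t(\mathbf 1)=d_t(\mathbf 1)=0$$
*for all $c$ and $1\le t\le R$. The construction takes time polynomial in the size of the game and $\log(1/\eta)$.*

*Proof.* Put $E_0(c)=1-\mathrm{win}_0(c)$. Then $d_0(E_0(c))=\mathrm{win}_0(c)$ and $d_0(\mathbf 1)=0$. Choose $M$ with $2\nu2^{-M}\le\eta$.

For $t\ge1$, the register $V_t$ consists of a set $U$ of $\nu$ features and of blocks $B_{i,0},B_{i,1}$ of $M$ features each, for $1\le i\le2\nu$. A point $x$ *spells* a string $g\in\{0,1\}^{2\nu}$ if, for every $i$, it is nonzero somewhere on $B_{i,g_i}$ and zero throughout $B_{i,1-g_i}$. Define
$$G_t(x)=\begin{cases}\mathbf 0&\text{if }x=\mathbf 0,\\ E_{t-1}(\mathrm{step}_t(c,y,x_U))&\text{if }x\text{ spells }(c,y),\\ \mathbf 1&\text{otherwise.}\end{cases}$$
Let $E_t(c)$ be 1 on $U$ and on the blocks $B_{i,c_i}$ with $i\le\nu$, and 0 elsewhere.

Assume the claims about $d_{t-1}$. For $Y\subseteq V_t$, let $P(Y)$ be the probability that $\kappa_t=d_{t-1}\circ G_t$ accepts a point that is uniform on $Y$ and zero elsewhere. By (1), $d_t(E_t(c))=1$ if and only if $P(Y)\ge\delta_t$ for some $Y$ containing the support of $E_t(c)$.

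Take any such $Y$. With probability at least $1-\eta$, all blocks $B_{i,c_i}$ with $i\le\nu$ are nonzero. Condition on contents of all the blocks for which this happens. Either the point spells nothing and is rejected, or it spells $(c,y)$ for a fixed $y$. In the second case $x_U$ is still uniform, so the point is accepted with probability at most $\mathrm{val}_t(c)$. Hence
$$P(Y)\le\mathrm{val}_t(c)+\eta.$$

Conversely, let $y$ be an optimal move. Let $Y$ be the support of $E_t(c)$ together with the blocks $B_{\nu+i,y_i}$. The random point spells $(c,y)$ with probability at least $1-\eta$, so
$$P(Y)\ge\mathrm{val}_t(c)-\eta.$$
The two bounds give $d_t(E_t(c))=\mathrm{win}_t(c)$.

Finally, $G_t(\mathbf 1)=\mathbf 1$, so $u_t(\mathbf 1)=0$. Every accepted point vanishes on $B_{1,0}$ or on $B_{1,1}$. Thus $P(V_t)\le2^{1-M}\le\eta<\delta_t$, and $d_t(\mathbf 1)=0$. ∎

To handle many thresholds at once, we need a game with a wide gap. The interactive proof for PSPACE [8, 9], in Shen's form [10], provides one. We include the argument because we need its guarantee for each single turn.

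**Lemma 4.** *Given a closed quantified Boolean formula $\Phi$ and $m$ in unary, one can build in polynomial time a game with gap $(2^{-m-1},1)$ such that $\mathrm{win}_R(c^*)=1$ if and only if $\Phi$ is true.*

*Proof.* Let $\Phi$ be in prenex form, with variables $x_1,\dots,x_h$ and matrix $\varphi$ over $\neg,\wedge$. Put $\Delta=\max(2,|\varphi|)$. Construct a field $K$ of order $2^e\ge2^{m+1}\Delta$, with $e$ polynomially bounded. For example, take $e=2\cdot3^i$ and the irreducible polynomial $X^e+X^{e/2}+1$.

Obtain $P_0\in K[x_1,\dots,x_h]$ from $\varphi$ by reading $\neg a$ as $1-a$ and $\wedge$ as multiplication. Writing $P|_0$ and $P|_1$ for the substitutions $x_i=0$ and $x_i=1$, define
$$L_iP=(1-x_i)P|_0+x_iP|_1,\qquad \forall_iP=P|_0\,P|_1,\qquad \exists_iP=1-(1-P|_0)(1-P|_1).$$
For $i=h,\dots,1$, apply $L_1,\dots,L_h$ and then the operator for the quantifier of $x_i$. This yields $P_0,\dots,P_R$ with $R=h(h+1)$. All have degree at most $\Delta$ in each variable, because quantifiers are applied only to multilinear polynomials. The $L_i$ preserve values at Boolean points, so $P_R(\mathbf 0)$ is the truth value of $\Phi$.

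A configuration is a triple $(\sigma,x,\theta)\in\{0,1\}\times K^h\times K$. Put $\mathrm{win}_t=[\sigma=1\text{ and }P_t(x)=\theta]$ and $c^*=(1,\mathbf 0,1)$. A move $y$ is a univariate polynomial of degree at most $\Delta$, and $w$ is uniform in $K$.

Suppose the $t$th operator acts on $x_i$. Then $\mathrm{step}_t$ evaluates the formula of that operator at $x$, using $y(0),y(1)$ in place of $P|_0,P|_1$. It sets $\sigma$ to 0 if the result differs from $\theta$. It then replaces $x_i$ by $w$ and $\theta$ by $y(w)$.

Let $y^*$ be the polynomial in $x_i$ obtained from $P_{t-1}$ by fixing the other variables as in $x$. From a winning configuration, the move $y^*$ wins for every $w$. From a losing configuration, either the new $\sigma$ is 0 or $y\ne y^*$. In the second case, $y(w)=y^*(w)$ with probability at most $\Delta/2^e$. ∎

**Proposition 1.** *For every fixed rational $\delta\in(0,1]$, the selection problem for full runs is PSPACE-complete. Hardness holds with Boolean features, three actions, $b\le2$ and a single literal as initial predicate.*

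*For $\delta<1$, hardness holds with $b=1$. Moreover, given $m$ in unary, the reduction produces one instance that is correct for all sequences of thresholds in $[2^{-m},1-2^{-m}]$.*

*Proof.* Membership is Lemma 2. For $\delta<1$, apply Lemma 3 with $\eta=2^{-m-2}$ to the game of Lemma 4. The admissible thresholds include $[2^{-m},1-2^{-m}]$. By (2) with $x^*=E_R(c^*)$, time $l$ is selected if and only if $\Phi$ is true.

For $\delta=1$, write $\Phi=\forall w_1\exists y_1\cdots\forall w_R\exists y_R\,\varphi$, where all variables are single bits. Let $c$ consist of a dummy bit and values for the first $R-t$ pairs of variables. Let $\mathrm{win}_t(c)$ be the truth value of the remaining formula, so that
$$\mathrm{win}_t(c)=\forall w\,\exists y\ \mathrm{win}_{t-1}(c,w,y).$$

The register $V_t$ has a pair of one-feature blocks for each bit of $c$, and a one-feature set $U$. Define spelling and $E_t$ as in Lemma 3. There are three kinds of points.

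- If $x$ spells $c$, put $G_t^\sigma(x)=E_{t-1}(c,x_U,\sigma)$.
- If some pair of $x$ is $(1,1)$, put $G_t^0(x)=G_t^1(x)=\mathbf 1$.
- Otherwise, put $G_t^0(x)=\mathbf 0$ and $G_t^1(x)=\mathbf 1$. This case includes $x=\mathbf 0$.

Assume that $d_{t-1}(\mathbf 1)=0$ and $d_{t-1}\circ E_{t-1}=\mathrm{win}_{t-1}$. Then $u_t(\mathbf 0)=1/2$. Points of the third kind are accepted, and points of the second kind have utility 0. A point spelling $c$ is accepted if and only if $\exists y\ \mathrm{win}_{t-1}(c,x_U,y)$.

At threshold 1, $d_t(x)=1$ means that every point coordinatewise below $x$ is accepted. Thus $u_t(\mathbf 1)=d_t(\mathbf 1)=0$. The points below $E_t(c)$ either spell $c$, with both values of $x_U$ occurring, or are of the third kind. Hence $d_t(E_t(c))=\mathrm{win}_t(c)$, and (2) completes the reduction. ∎

By Lemma 2, random transitions are necessary for hardness at $\delta=1$, unless $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$.

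We next determine the cost of a fixed number of redefinitions. The counting hierarchy is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{r+1}\mathrm P=\mathrm{PP}^{\mathrm C_r\mathrm P}$. Write $\mathsf M w$ for "for more than half of the strings $w$". We use two published facts.

- **Torán [11].** Every language in $\mathrm{NP}^{\mathrm C_r\mathrm P}$ has the form $\{I:\exists y\,\mathsf Mw_r\cdots\mathsf Mw_1\ \psi(I,y,w_r,\dots,w_1)\}$. Here $\psi$ is decidable in polynomial time, and the quantified strings have a common polynomial length $e\ge1$.
- **Toda [12], in relativised form.** For every oracle $O$, $\mathrm{PP}^{\mathrm{PH}^O}\subseteq\mathrm P^{\mathrm{PP}^O}$.

**Proposition 2.** *Fix $r\ge1$ and a rational $\delta\in(0,1)$. Deciding whether the full run has an $r$th round and a given state satisfies $d_r$ is $\mathrm{NP}^{\mathrm C_r\mathrm P}$-complete. The selection problem is $\mathrm{NP}^{\mathrm C_r\mathrm P}$-hard on histories of length $(r+1)l+1$. Both lower bounds hold with Boolean features and $b=1$.*

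*Proof.* We prove membership by induction on $r$. Given oracles for $d_0,\dots,d_{r-1}$, we can find $j_1,\dots,j_r$ and evaluate $\kappa_r$ in polynomial time. Testing a weak PAXp is therefore in $\mathrm{PP}^{\mathrm{NP}^{\mathrm C_{r-1}\mathrm P}}$. By Toda's theorem this class is contained in $\mathrm P^{\mathrm C_r\mathrm P}$. Guessing the weak PAXp in (1) gives the bound.

For hardness, take a formula of Torán's form. Put $\lambda=2^{-e-2}$, and let $B\le\min(\delta,1-\delta)$ be a fixed power of $1/2$. Let $A$ be $\delta-B(1/2+2\lambda)$ rounded down to a multiple of $B\lambda$. Then $A\ge0$ and $A+B\le1$.

A configuration contains $y,w_r,\dots,w_1$ and a mode, which is *yes*, *no* or *play*. The modes *yes* and *no* never change, and are respectively winning and losing at every level. In mode *play*, $\mathrm{win}_t$ is $\mathsf Mw_t\cdots\mathsf Mw_1\,\psi$, preceded by $\exists y$ when $t=r$. Its free variables are read from the configuration.

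In mode *play*, $\mathrm{step}_t$ does the following.

- With probability $A$, it switches to *yes*.
- With probability $B$, it redraws $w_t$ uniformly and, if $t=r$, replaces $y$ by the move.
- Otherwise, it switches to *no*.

These probabilities are dyadic, so they can be realised exactly.

If a fraction $\rho$ of the strings $w_t$ win, the success probability is $A+B\rho$. A strict majority has $\rho\ge1/2+4\lambda$, giving $A+B\rho\ge\delta+B\lambda$. Otherwise $A+B\rho\le\delta-B\lambda$. The game thus has gap $(\delta-B\lambda,\delta+B\lambda)$. Apply Lemma 3 with $\eta=B\lambda/2$, and then (2). ∎

In particular, suppose the selected times of full runs could be computed in $\mathrm{FP}^{\#\mathrm P}$, even just for histories of length $3l+1$. Then $\mathrm C_2\mathrm P\subseteq\mathrm P^{\mathrm{PP}}$, and the counting hierarchy would collapse.

### 3.3 Local runs

A local run passes only one term to the next round, and the solver chooses that term. We remove this choice by making the locally-minimal PAXp unique.

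Throughout the construction, $D=\{0,\dots,q-1\}$ and $1/q<\delta<1$. Put
$$\tau=\frac{q\delta-1}{q-1}\in(0,1).$$
Call a Boolean function of features in $D$ *monotone* if setting a feature to 0 never increases its value.

Suppose $V_{t-1}$ has distinguished features $o,e_1,\dots,e_{t-1}$. We say that $d_{t-1}$ *stores* the bits $\omega_1,\dots,\omega_{t-1}$ if its term contains $o$, and contains $e_i$ exactly when $\omega_i=0$. The initial predicate stores the empty string.

The register $V_t$ consists of features $o'$ and $e'$, blocks $B_1,\dots,B_{t-1}$ of $M$ features each, and a further set $U$. Its distinguished features are $o'$, the first feature of each block, and $e'$, in this order. The *copy map* $C:D^{V_t}\to D^{V_{t-1}}$ sets $o=x_{o'}$ and $e_i=[x_{B_i}\ne\mathbf 0]$, and sets all other features to 0. We use two kinds of round.

- **Negation.** Take $G_t^0=C$. The map $G_t^1$ applies $C$, sets $e_{t-1}=1$, and also sets $o=1$ if $x_{e'}\ne0$.
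- **Test with a circuit $h$.** Say that $x$ *passes* if two conditions hold. First, exactly one of $B_{2i-1},B_{2i}$ is nonzero for each $i\le(t-1)/2$. Second, $h(c(x),x_U)=1$, where $c_i(x)=[x_{B_{2i-1}}\ne\mathbf 0]$ for these $i$. The single map $G_t$ applies $C$, and then sets $o=1$ if $x_{e'}\ne0$ and $x$ does not pass.

The probe $z_t$ is 1 on $o'$ and zero elsewhere. For $t\ge2$, the probe $v_t$ is 1 on $B_{t-1}$ and zero elsewhere. We put $v_1=z_1$.

**Lemma 5.** *Suppose that $d_{t-1}$ stores $\omega_1,\dots,\omega_{t-1}$ and that $tq^{-M}\le\xi$. For a test, suppose also that $(\omega_{2i-1},\omega_{2i})=(c_i,1-c_i)$ for all $i\le(t-1)/2$, and that $h(c,\cdot)$ is monotone.*

*Then $\kappa_t$ has a unique locally-minimal PAXp, whose term stores $\omega_1,\dots,\omega_{t-1}$ and a new bit $\omega_t$. For a negation, $\omega_t=1-\omega_{t-1}$. For a test,*
$$\omega_t=1\ \Rightarrow\ \Pr_w[h(c,w)=1]\ge\tau,\qquad \omega_t=0\ \Rightarrow\ \Pr_w[h(c,w)=1]<\tau+\xi.$$
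*In both cases $u_t(z_t)=0$. For $t\ge2$, we have $j_t\equiv0\pmod l$ if and only if $\omega_{t-1}=1$.*

*Proof.* Let $Z$ consist of $o'$ and the blocks $B_i$ with $\omega_i=0$. Then $d_{t-1}(C(x))=[x_Z=\mathbf 0]$. We claim that
$$\kappa_t(x)=[x_Z=\mathbf 0]\wedge\big([x_{e'}=0]\vee g(x)\big) \tag{3}$$
for a monotone function $g$ of the features outside $Z\cup\{e'\}$.

Consider a negation. If $\omega_{t-1}=0$, the output of $G_t^1$ always violates $d_{t-1}$, so $u_t(x)=\frac12[x_Z=\mathbf 0]$. Then (3) holds with $g=1$. If $\omega_{t-1}=1$, we have $u_t(x)=\frac12[x_Z=\mathbf 0]\,(1+[x_{e'}=0])$, and (3) holds with $g=0$.

Consider a test. When $x_Z=\mathbf 0$, one block of each complete pair vanishes. The point then passes exactly when the other block of every complete pair is nonzero and $h(c,x_U)=1$. This condition is a monotone function $g$, and
$$\Pr_w[h(c,w)=1]-\xi\le\Pr[g=1]\le\Pr_w[h(c,w)=1].$$

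Now let $X$ be a locally-minimal PAXp. A set missing a feature of $Z$ has precision at most $1/q<\delta$, so $Z\subseteq X$. If $e'\in X$, then $X=Z\cup\{e'\}$, because every superset of $Z\cup\{e'\}$ has precision 1. If $e'\notin X$, then
$$\mathrm{prec}(X)=\tfrac1q+\big(1-\tfrac1q\big)\Pr[g=1\mid x_{X\setminus Z}=\mathbf 0].$$
By monotonicity, deleting a feature of $X\setminus Z$ does not decrease this value. Hence $X=Z$.

The unique locally-minimal PAXp is therefore $Z$ if $\Pr[g=1]\ge\tau$, and $Z\cup\{e'\}$ otherwise. So $\omega_t=[\Pr[g=1]\ge\tau]$, which gives the statements about $\omega_t$.

Finally, every point with $x_Z\ne\mathbf 0$ has utility 0. This applies to $z_t$, and to $v_t$ when $\omega_{t-1}=0$. When $\omega_{t-1}=1$, equation (3) gives $\kappa_t(v_t)=1$. Lemma 1(b) finishes the proof. ∎

A test compares a probability with $\tau$, but the reduction need not know $\tau$. The first rounds can measure it.

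**Proposition 3.** *Fix $q\ge2$ and a function $\Psi\in\mathrm{FP}^{\#\mathrm P}$. Given an input $I$ and $m$ in unary, one can build in polynomial time an instance with domains of size $q$, three actions and $b\le2$ that has the following property. For every*
$$\delta\in[\,1/q+2^{-m},\ 1-2^{-m}\,]$$
*and every local run at threshold $\delta$, the value $\Psi(I)$ can be recovered in polynomial time from $I$, $m$ and the selected times.*

*If $\Psi$ is Boolean, one can instead arrange that time $l$ is selected if and only if $\Psi(I)=1$. If a rational $\delta\in(1/q,1)$ is fixed in advance, both statements hold with $b=1$.*

*Proof.* By binary search and padding, $\Psi(I)$ can be computed with a prescribed polynomial number of adaptive questions "is $\#\varphi\ge J$?". Here $\varphi$ is a circuit on $\nu$ bits, $\#\varphi$ is its number of satisfying assignments, and $1\le J\le2^\nu$. The polynomially bounded length $\nu$ is the same for all questions. Put
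$$\rho=1-1/q,\qquad \mu=1-(1-\rho^2)^\nu,\qquad \lambda=(\rho/q)^\nu.$$
By further padding, assume $\mu\ge1-2^{-m}$. Choose $\xi=q^{-L}$, with $L$ polynomially bounded, such that $4\xi<2^{-m-1}\lambda$. The assumption on $\delta$ gives $\tau\in[2^{-m},1-2^{-m}]$.

We use two families of monotone circuits.

- For $0\le A\le q^L$, the circuit $\mathrm{cmp}_A$ reads $L$ features as a base-$q$ integer and accepts if it is at least $q^L-A$. Its acceptance probability is $A\xi$.
- The circuit $\varphi^+$ reads $\nu$ pairs of features. It accepts if some pair has two nonzero entries. Otherwise, it rejects if some pair has two zero entries. In the remaining case each pair encodes a bit by the position of its nonzero entry, and the circuit evaluates $\varphi$. Its acceptance probability is $\mu+\lambda\,\#\varphi$.

To see that $\varphi^+$ is monotone, note that a rejected point has no doubly nonzero pair. Zeroing one of its nonzero entries creates a doubly zero pair, so the point stays rejected.

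Odd rounds are tests and even rounds are negations. The stored bits thus form complementary pairs, and each test circuit can compute its task from the previous answers $c$. For a pipeline of depth $r$, take $M$ with $rq^{-M}\le\xi$.

*Measuring the threshold.* Start with $A_-=0$ and $A_+=q^L$. Test $\mathrm{cmp}_A$ for $A=\lfloor(A_-+A_+)/2\rfloor$. Replace $A_+$ by $A$ if the answer is 1, and replace $A_-$ by $A$ otherwise. By Lemma 5, this preserves
$$(A_--1)\xi<\tau\le A_+\xi.$$
After $\lceil L\log_2q\rceil$ tests, $A_+-A_-\le1$. The stored answers then determine $\tilde\tau=A_-\xi$, and $|\tilde\tau-\tau|\le\xi$.

*Answering a question.* Put $\theta=\mu+\lambda(J-\frac12)$. Then $\max(\tau,\frac12)\le\theta\le1$, so $\tau/\theta\in[2^{-m},1]$. The integer
$$A=\min\big(q^L,\lfloor\tilde\tau/(\theta\xi)\rfloor\big)$$
satisfies $|A\xi-\tau/\theta|\le3\xi$. Test the monotone circuit $\mathrm{cmp}_A\wedge\varphi^+$, whose two parts read disjoint features. Its acceptance probability is within $3\xi$ of
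$$\frac\tau\theta(\mu+\lambda\,\#\varphi)=\tau+\frac\tau\theta\,\lambda\Big(\#\varphi-J+\frac12\Big).$$
The last summand has absolute value at least $2^{-m-1}\lambda>4\xi$. The acceptance probability therefore exceeds $\tau+\xi$ if $\#\varphi\ge J$, and is below $\tau$ otherwise. By Lemma 5 the stored bit is the correct answer, and the time selected in the next round reveals it. These answers determine $\Psi(I)$.

*Boolean functions.* Append a trivial question whose answer is $\Psi(I)$, and replace $v_t$ by $z_t$ in all rounds but the last. By Lemma 1(a), this does not alter the predicates. Lemma 1(b) and (c) give the claim.

*A known threshold.* Omit the measurement and use $\tilde\tau=\tau$. Replace each negation by a test for the complementary question "is $\#(\neg\varphi)\ge2^\nu-J+1$?". The environment is then deterministic. ∎

A local run can be computed with a #P oracle by deleting features until no single deletion is possible; this is the upper bound of [1]. With any fixed deletion order, its selection problem is therefore $\mathrm P^{\#\mathrm P}$-complete under many-one reductions. This holds for each fixed rational $\delta\in(0,1)$, by taking $q>1/\delta$. Boolean features suffice for $\delta>1/2$.

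The reduction relies on the threshold staying the same after it has been measured. If the threshold may move slightly, the problem becomes tractable. The idea of choosing a nearby threshold comes from Subercaseaux, Arenas and Meel [7], who used it for linear classifiers.

**Algorithm 1 (one redefinition, with sample size $T$).**

1. Let $X_0$ be the set of all features, and put $\zeta=\varepsilon/(3n)$.
2. For $i=1,\dots,n$, estimate $\mathrm{prec}(X_{i-1}\setminus\{f\})$ for each $f\in X_{i-1}$, using $T$ fresh samples each time. Let $\hat p_i$ be the largest estimate, and let $X_i$ be a set attaining it.
3. Choose $\delta'\in\{\delta+i\varepsilon/n:0\le i\le n\}$ at distance greater than $\zeta$ from all the $\hat p_i$.
4. Return $\delta'$ and $X_i$, for the least $i\ge0$ such that $i=n$ or $\hat p_{i+1}<\delta'$.

**Proposition 4.** *Given an instance and rationals $\delta\ge0$, $\varepsilon>0$ and $\gamma\in(0,1)$ with $\delta+\varepsilon\le1$, a randomised algorithm returns thresholds $\delta_t\in[\delta,\delta+\varepsilon]$ and, with probability at least $1-\gamma$, an exact local run for these thresholds. Its running time is polynomial in $N$, $1/\varepsilon$ and $\log(1/\gamma)$.*

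*Proof.* Each new predicate is a single term. Hence importance scores and classifiers can be evaluated exactly in polynomial time. Use Algorithm 1 in each round, with
$$T=\lceil\ln(4kn^2/\gamma)/(2\zeta^2)\rceil.$$
At most $kn^2$ estimates are made. Conditionally on the past, Hoeffding's inequality bounds the probability that an estimate errs by more than $\zeta$ by $\gamma/(2kn^2)$. So all estimates are accurate with probability at least $1-\gamma/2$. The remaining $\gamma/2$ allows uniform domain values to be drawn from random bits by truncated rejection sampling.

The $n+1$ candidate thresholds are $3\zeta$ apart. Each $\hat p_i$ excludes at most one of them, so step 3 succeeds.

Suppose all estimates are accurate and $X_i$ is returned. If $i=0$, its precision is 1. Otherwise $\hat p_i>\delta'+\zeta$, so $\mathrm{prec}(X_i)>\delta'$. If $i<n$, then $\hat p_{i+1}<\delta'-\zeta$, so every $X_i\setminus\{f\}$ has precision below $\delta'$. If $i=n$, there is no feature to delete. Thus $X_i$ is a locally-minimal PAXp at threshold $\delta'$. ∎

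Proposition 4 is unlikely to extend in either of two directions, even for $[\delta,\delta+\varepsilon]=[0.7,0.8]$. Requiring all $\delta_t$ to be equal would give $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, by Proposition 3. Producing the selected times of a full run would give $\mathrm{PSPACE}=\mathrm{BPP}$, by Proposition 1.

### 3.4 Dependence on the size of a state

Finally, we extend the fixed-parameter bound of [1] to full runs and determine its exponential factor. We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [13]: for no $\varepsilon>0$ can satisfiability of a CNF formula $\varphi$ on $\nu$ variables be decided in time $2^{(1-\varepsilon)\nu}|\varphi|^{O(1)}$.

**Proposition 5.** *A full run, with its predicates given as truth tables, can be computed in time $|\mathbb F|\,N^{O(1)}$. Under SETH, for every fixed rational $\delta\in(0,1)$ and every $\varepsilon>0$, its selection problem cannot be solved in time $2^{(1-\varepsilon)n}N^{O(1)}$, even with Boolean features, $b=1$ and two rounds.*

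*Proof.* From the table of $d_{t-1}$, compute $j_t$ and the table of $\kappa_t$. For each feature set $Y$, count the accepted states that agree with $s_{j_t}$ exactly on $Y$. The numerator of $\mathrm{prec}(X)$ is the sum of these counts over $Y\supseteq X$. The standard fast zeta transform computes all these sums with $O(n2^n)$ additions. A second transform marks the sets that contain a weak PAXp. By (1), this gives the table of $d_t$. The upper bound follows from $2^n\le|\mathbb F|$.

For the lower bound, fix $g$ with $2^{-g}<\min(\delta,1-\delta)$. Given $\varphi$ on $\nu$ variables, put $A=\lceil\delta2^{\nu+g}\rceil-1$. Then $1\le A<2^{\nu+g}-2^\nu$.

Let $V_1$ consist of $g$ guard bits and a number of $\nu+g$ bits. Put $G_1(x)=0$ exactly when the guard is zero and the number either is less than $A$ or has the form $1^gw$ with $\varphi(w)=1$. Then $G_1(\mathbf 0)=0$ and $u_1(\mathbf 1)=0$. Also $\mathrm{prec}(\emptyset)\le2^{-g}<\delta$, so $d_1(\mathbf 1)=0$.

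Let $x^*$ be zero on the guard and one elsewhere. Among the subsets of the guard, the whole guard has the largest precision, namely $(A+\#\varphi)/2^{\nu+g}$. This is at least $\delta$ if and only if $\varphi$ is satisfiable. By (1) and (2), time $l$ is selected exactly in that case. The instance has $n=\nu+O(1)$ features. ∎

## 4 Related work

The closest work is [1], which supplies the method and the bounds strengthened here. We know of no later improvement of those bounds.

For a single classifier, Wäldchen et al. [5] proved that deciding the existence of a probabilistic explanation of bounded size is $\mathrm{NP}^{\mathrm{PP}}$-complete. The case $r=1$ of Proposition 2 is close to their result, and the idea of letting a feature set choose an assignment through duplicated variables appears in their reduction. Lemma 3 adds an encoding that can be iterated for polynomially many rounds without accumulating error. Arenas et al. [6] established hardness of minimum and subset-minimal probabilistic explanations for decision trees. The circuit $\varphi^+$ in Proposition 3 is a form of the standard double-rail encoding from monotone circuit complexity.

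Izza, Meel and Marques-Silva [4] compute approximate locally-minimal PAXp's by sampling, and Bounia and Koriche [14] study greedy deletion for probabilistic explanations. Subercaseaux et al. [7] find a minimum explanation of a linear classifier at a nearby threshold. Algorithm 1 combines these ideas to obtain exact local minimality for any efficiently evaluable classifier. Proposition 3 shows why, for a history, perturbing the threshold only once is insufficient.

Formal explanations of multi-step executions were studied by Bassan et al. [15]. Frenkel and Rutman Moshe [16] show that verifying sufficient reasons for temporal properties of reactive systems is PSPACE-complete, by a reduction from LTL model checking. In Proposition 1 the initial predicate is one literal and every look-ahead has constant length, so the hardness comes from repeated redefinition.

## 5 Conclusion

Redefining a predicate by all its PAXp's adds an existential choice and a counting step in every round. As a result, B-HXP as originally defined is PSPACE-complete, and adjusting thresholds between $2^{-m}$ and $1-2^{-m}$ does not help. Keeping one locally-minimal PAXp lowers the complexity to exactly $\mathrm P^{\#\mathrm P}$. Allowing in addition a small change of threshold in each round gives a randomised polynomial-time method. With high probability, all its predicates still have precision at least $\delta$.

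Our lower bounds are worst-case statements about environments described by circuits. They do not address particular benchmarks, and we have not evaluated Algorithm 1 experimentally. Two questions remain open: whether Proposition 3 extends to Boolean features at thresholds $\delta\le1/2$, and whether local runs at an exact threshold can be computed with an exponential base smaller than 2.
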